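# Tight Lower Bounds for Deterministic Reweighted Least-Squares and Interior-Point Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Many solvers for regression and linear classification access the data only through weighted least-squares problems. For $m$ examples, width-reduced methods need about $m^{1/3}$ such solves for approximate $\ell_1$ and $\ell_\infty$ regression, and about $m^{|p-2|/(2p+|p-2|)}$ for $\ell_p$ regression. Interior-point methods need about $\sqrt m$ for linear separation. We prove that all of these exponents are optimal for deterministic algorithms. The lower bounds allow exact solves, arbitrary positive definite weight matrices, arbitrary right-hand sides, and unlimited computation between solves. They assume nothing about central paths or update rules. In particular, the deterministic complexity of constant-factor $\ell_1$ and $\ell_\infty$ regression is $\Theta(m^{1/3})$, and that of linear separation with margin $m^{-1/2}$ is $\widetilde\Theta(\sqrt m)$. All the bounds follow from one resisting oracle, which keeps a primal solution and a contradictory dual certificate consistent with every answer it gives.

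## 1. Introduction

Iteratively reweighted least squares (IRLS), Newton's method, Fisher scoring and interior-point methods share one basic step. Given a design matrix $A\in\mathbb R^{m\times d}$, they choose a weight matrix $W$ and a vector $c$, and solve

$$\min_{z\in\mathbb R^d}\ (Az-c)^\top W(Az-c). \tag{1}$$

This step usually dominates the cost of an iteration, so the number of solves is a standard measure of complexity.

Three bounds on this number recur in the literature.

- Path following solves linear programs, and hence finds linear separators, with $\widetilde O(\sqrt m)$ solves (Renegar, 1988).
- Width reduction gives constant-accuracy $\ell_1$ and $\ell_\infty$ regression with about $m^{1/3}$ solves (Christiano et al., 2011; Chin et al., 2013; Ene and Vladu, 2019).
- Width reduction with iterative refinement gives $\ell_p$ regression with $\widetilde O_p(m^{|p-2|/(2p+|p-2|)})$ solves (Adil et al., 2019).

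Proximal acceleration, a quite different technique, reaches the same regression exponents (Carmon et al., 2020; Jambulapati et al., 2022). However, the existing lower bounds either restrict the path that a method follows or concern general convex functions. They do not exclude a better rule for choosing $W$ and $c$. This leaves the following question.

> **How many weighted least-squares solves are necessary, if the weights and right-hand sides may be chosen in any way?**

We determine the exponents for deterministic algorithms that access the data only through (1). We construct answers that are correct for two data sets at once, one with a good solution and one without.

### 1.1 Main Contributions

- **Regression.** Let $\theta=|1/2-1/p|$. After $T$ solves, the approximation factor for $\ell_p$ regression is $\Omega(m^\theta/T^{1+\theta})$, for every $p\in[1,\infty]$ (Theorem 5.4).

- **Classification and high accuracy.** Finding a separator when the margin is at least $\varepsilon$ takes $\Omega(\min\{\sqrt m,(m/\varepsilon)^{1/3}\})$ solves. So does $(1+\varepsilon)$-approximate $\ell_1$ or $\ell_\infty$ regression (Theorem 5.5 and Corollary 5.6).

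- **A strong oracle.** The weight matrix need not be diagonal or well conditioned. The bounds of Theorems 5.4 and 5.5 also hold when the algorithm can multiply by $A$, $A^\top$ and $(A^\top WA)^{-1}$ (Proposition 6.1).

The table shows the consequences for $d=\lfloor m/2\rfloor$.

| Task | Known upper bound | Our deterministic lower bound |
|---|---|---|
| $\ell_1$ or $\ell_\infty$ regression, constant factor | $O(m^{1/3})$ (Ene and Vladu, 2019) | $\Omega(m^{1/3})$ |
| $\ell_p$ regression, $1<p<\infty$, constant factor | $\widetilde O_p(m^{\theta/(1+\theta)})$ (Adil et al., 2019) | $\Omega(m^{\theta/(1+\theta)})$ |
| Linear separation, margin $m^{-1/2}$ | $O(\sqrt m\log m)$ (Renegar, 1988) | $\Omega(\sqrt m)$ |

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the coordinate vectors, and $\mathbf 1$ for the all-ones vector. For $K\subseteq[m]$, the indicator vector is $\mathbf 1_K$ and $\bar e_K=\mathbf 1_K/|K|$. The $i$th entry of $x$ is $x(i)$. Orthogonality always refers to the standard inner product. The set of symmetric positive definite $m\times m$ matrices is $\mathbb S^m_{++}$.

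## 2. Related Work

**Solvers Built on Least Squares.** Lee and Sidford (2014) and Jambulapati et al. (2022) replace $m$ by $d$ in the bounds above. Their methods estimate leverage scores by random projection, and we return to them in Section 6. For matrix problems, IRLS uses weight operators that are not diagonal (Fornasier et al., 2011; Kümmerle et al., 2026). Our model includes such weights.

**Lower Bounds for Path Following.** Todd and Ye (1996) and Deza et al. (2008) prove polynomial lower bounds for particular classes of interior-point methods. Allamigeon et al. (2022) show that path following is not strongly polynomial for any self-concordant barrier. These results constrain the iterates or the form of the steps. We constrain only how the data are accessed.

**Oracle Lower Bounds.** Resisting oracles go back to Nemirovski and Yudin (1983). Carmon et al. (2020) and Adil et al. (2024) prove lower bounds for ball and proximal oracles. Their hard instances are general convex functions, so the bounds do not apply to regression itself.

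The closest work is that of Kornowski and Shamir (2025). They prove a deterministic lower bound of $\widetilde\Omega(\gamma^{-2/3})$ products with $A$ and $A^\top$ for linear separation with Euclidean margin $\gamma$. Their model does not include linear solves, and one solve can be worth many products (Dereziński et al., 2026). We know of no earlier polynomial lower bound for these tasks when (1) may be used without restriction.

## 3. Preliminaries

**The Least-Squares Oracle.** Let $V\subseteq\mathbb R^m$ be the range of $A$, with $\dim V=d$. A query is a pair $(W,c)\in\mathbb S^m_{++}\times\mathbb R^m$. Its answer is the vector of fitted values

$$\mathcal O_V(W,c)=\arg\min_{x\in V}\ (x-c)^\top W(x-c).$$

Equivalently, the answer is the unique $x$ with

$$x\in V,\qquad W(c-x)\in V^\perp. \tag{2}$$

Thus one query minimizes any strictly convex quadratic over $V$. Imposing one additional linear equation on $x$ costs one more query.

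A deterministic $T$-query algorithm knows $m$, $d$ and the parameters of its task. Each of its $T$ queries, and its output, is an arbitrary function of this information and of the earlier answers. Two subspaces are *indistinguishable* for the algorithm if it produces the same queries and receives the same answers on both.

**Regression and Separation.** For a known $b\in\mathbb R^m$, let

$$\mathrm{OPT}_p(V,b)=\min_{x\in V}\|b-x\|_p .$$

For $\alpha\ge1$, an *$\alpha$-approximation algorithm* returns $\hat x\in V$ with $\|b-\hat x\|_p\le\alpha\,\mathrm{OPT}_p(V,b)$, for every $b$ and every $d$-dimensional $V$.

For classification, let each row of $A$ be a feature vector multiplied by its label in $\{\pm1\}$. A separator is then a vector of $V$ whose entries are all positive. We use the margin

$$\operatorname{mar}(V)=\max\Big\{\min_i x(i):\ x\in V,\ \|x\|_\infty\le1\Big\},$$

which does not depend on the basis of the feature space.

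## 4. Theoretical Framework

### 4.1 Two Contradictory Witnesses

By (2), each answer reveals a vector $x\in V$ and a vector $y=W(c-x)\in V^\perp$. Let $X$ and $Y$ be the spans of the vectors of each kind revealed so far. Then $X\perp Y$, and all answers are correct for every $V$ with

$$X\subseteq V\subseteq Y^\perp. \tag{3}$$

We maintain two *witnesses*, $u\perp Y$ and $v\perp X$. Some subspace satisfying (3) contains $u$, and some subspace satisfying (3) is orthogonal to $v$. If both witnesses have positive entries, the first subspace has a separator and the second has none.

In that case $\langle u,v\rangle>0$, so no single subspace accommodates both witnesses. The next lemma gives a condition under which a query can still be answered without excluding either. It is stated in the coordinates whitened by $D=W^{1/2}$.

**Lemma 4.1 (Answering a query).** *Let $X\perp Y$, $u\perp Y$ and $v\perp X$. Let $(W,c)$ be a query and $D=W^{1/2}$. Suppose a unit vector $w$ is orthogonal to $DX$, $D^{-1}Y$ and $Dc$, and satisfies*

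$$\boxed{\ \langle w,Du\rangle\,\langle w,D^{-1}v\rangle=\langle u,v\rangle\ } \tag{4}$$

*Define*

$$\hat u=u-\langle w,Du\rangle D^{-1}w,\qquad x=\mathcal O_{X+\operatorname{span}(\hat u)}(W,c),\qquad y=W(c-x). \tag{5}$$

*Then $X+\operatorname{span}(x)$ is orthogonal to $Y+\operatorname{span}(y)$. Moreover, $u\perp y$ and $v\perp x$.*

Condition (4) may fail for the current witnesses. To enforce it, we add to each witness a positive spike on unused coordinates. This leads to two questions.

- **[Q1]** How can a spike be added while preserving orthogonality to the earlier answers?
- **[Q2]** Where should the spikes go, so that (4) can be met for any $W$?

### 4.2 Flat Corrections

For [Q1], we show that on most coordinates a spike can be offset by a vector with uniformly small entries.

**Lemma 4.2 (Flat corrections).** *Let $L_0\subseteq[m]$ and $\tau>0$, and let $F\subseteq\mathbb R^m$ be a subspace of dimension at most $s$, where $s\ge1$ is an integer. For all but at most $s/\tau$ indices $i\in L_0$, one can choose a vector $h_i$ supported on $L_0$ with*

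$$e_i-h_i\perp F,\qquad \|h_i\|_\infty\le\tau,\qquad \|h_i\|^2\le\tau .$$

*The chosen vectors together span a space of dimension at most $s$.*

This is a reformulation of the coherence-reducing reweighting of Cohen et al. (2015). We include a short proof through a damped log-determinant potential. The dimension bound will let us choose $w$ so that none of the corrections contributes to the left side of (4).

### 4.3 Spikes That Survive Whitening

For [Q2], note that $D$ and $D^{-1}$ cannot both shrink the same coordinate vector. Up to a constant, this remains true for most coordinates after a low-dimensional subspace is projected out.

**Lemma 4.3 (Placing the spikes).** *Let $D\in\mathbb S^m_{++}$, let $E\subseteq\mathbb R^m$ be a subspace, and let $k\ge1$ be an integer. Suppose $L\subseteq[m]$ satisfies $|L|\ge8\max\{\dim E+1,\ k\}$. Then there are a set $K\subseteq L$ of size $k$ and an index $j\in L\setminus K$ with the following property. For every $\zeta\in[0,1/(24\sqrt k)]$, some unit vector $w\perp E$ satisfies*

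$$\langle w,D\bar e_K\rangle\,\langle w,D^{-1}e_j\rangle=\zeta .$$

Lemmas 4.1–4.3 are proved in Appendix B.

## 5. The Resisting Oracle

### 5.1 Algorithm Design

Algorithm 1 answers the queries of an arbitrary solver. Its parameters are the initial witnesses $u_0,v_0$, a spike mass $\rho$, and a spike width $k$.

---

**Algorithm 1** Resisting oracle

**Input:** $u_0,v_0\in\mathbb R^m$; $\rho>0$; positive integers $k,T$.

Set $X=Y=\{0\}$, $u=u_0$, $v=v_0$, $\xi=\eta=0$ and $\mathcal K=\mathcal J=\emptyset$.

**For** $t=1,\dots,T$:

1. Receive $(W,c)$ and set $D=W^{1/2}$.
2. Let $L_0=\{i\notin\mathcal K\cup\mathcal J:\ |\xi(i)|\le\frac14,\ |\eta(i)|\le\frac14\}$.
3. Apply Lemma 4.2 twice on $L_0$, with $s=T+1$ and $\tau=1/(4\rho)$. Use $F=Y+\operatorname{span}(v,\xi)$ to obtain vectors $h_i$, and $F=X+\operatorname{span}(u,\eta)$ to obtain vectors $h_i'$. Let $L$ be the set of indices at which both are defined.
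4. Obtain $K$ and $j$ from Lemma 4.3, applied with
$$E=D\big(X+\operatorname{span}(c,u)+\operatorname{span}_{i\in L}h_i\big)+D^{-1}\big(Y+\operatorname{span}(v)+\operatorname{span}_{i\in L}h_i'\big).$$
5. With $\bar h=\frac1k\sum_{i\in K}h_i$, update
$$\begin{aligned}
u&\leftarrow u+\rho(\bar e_K-\bar h), & \xi&\leftarrow\xi+\rho\bar h, & \mathcal K&\leftarrow\mathcal K\cup K,\\
v&\leftarrow v+\rho(e_j-h_j'), & \eta&\leftarrow\eta+\rho h_j', & \mathcal J&\leftarrow\mathcal J\cup\{j\}.
\end{aligned}$$
6. Take the vector $w$ of Lemma 4.3 for $\zeta=\langle u,v\rangle/\rho^2$.
7. Compute $x,y$ by (5) and answer $x$. Add $x$ to $X$ and $y$ to $Y$.

---

**Freezing Coordinates.** The vectors $\xi$ and $\eta$ accumulate the corrections. Step 2 freezes a coordinate once either correction exceeds $1/4$ in absolute value there. A bound on $\|\xi\|^2+\|\eta\|^2$ then shows that few coordinates are frozen. This device comes from partial coloring in discrepancy theory (Beck and Fiala, 1981; Lovett and Meka, 2015).

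**Choice of Parameters.** Each round uses up $O(\rho)$ coordinates on average, so the oracle lasts about $m/\rho$ rounds. Step 6 needs $\rho^2/\sqrt k\gtrsim\langle u,v\rangle$, and in the basic case $\langle u,v\rangle\approx m$. With $k=1$ we can take $\rho\approx\sqrt m$, which gives $\sqrt m$ rounds. Keeping the entries of $u$ bounded requires $k\approx\rho$. Then $\rho\approx m^{2/3}$, which gives $m^{1/3}$ rounds.

### 5.2 Lower Bound Analysis

**Assumption 5.1 (Admissible parameters).**

$$k\le\rho\le\frac{m}{100T},\qquad m\le\langle u_0,v_0\rangle\le\frac{\rho^2}{48\sqrt k}.$$

**Lemma 5.2 (Invariants).** *Under Assumption 5.1, every step of Algorithm 1 is well defined. After round $t$, the following hold.*

1. *$X\perp Y$, $u\perp Y$ and $v\perp X$, and $\dim X,\dim Y\le t$.*
2. *$u=u_0+\frac\rho k\mathbf 1_{\mathcal K}-\xi$ and $v=v_0+\rho\mathbf 1_{\mathcal J}-\eta$, with $|\mathcal K|\le kt$ and $|\mathcal J|\le t$.*
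3. *$\|\xi\|_\infty,\|\eta\|_\infty\le\frac12$ and $\|\xi\|^2,\|\eta\|^2\le t\rho$.*
4. *$|\langle u,v\rangle-\langle u_0,v_0\rangle|\le t\rho$.*

The state after the last round yields our main structural result. Appendix C proves both the lemma and the theorem.

**Theorem 5.3 (Indistinguishable subspaces).** *Suppose Assumption 5.1 holds and $T<d<m-T$. For every deterministic $T$-query algorithm there are indistinguishable $d$-dimensional subspaces $V_+$ and $V_-$, vectors $u\in V_+$ and $v\in V_-^\perp$, and sets $\mathcal K,\mathcal J\subseteq[m]$ with $|\mathcal J|\le T$, such that*

$$\Big\|u-u_0-\frac\rho k\mathbf 1_{\mathcal K}\Big\|_\infty\le\frac12,\qquad \big\|v-v_0-\rho\mathbf 1_{\mathcal J}\big\|_\infty\le\frac12 .$$

Different choices of the parameters give the lower bounds. Their proofs are in Appendix D.

**Theorem 5.4 ($\ell_p$ regression).** *Let $p\in[1,\infty]$, $\theta=|1/2-1/p|$ and $1\le T<d<m-T$. Every deterministic $T$-query $\alpha$-approximation algorithm for $\ell_p$ regression has*

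$$\alpha\ \ge\ 10^{-6}\,\frac{m^\theta}{T^{1+\theta}} .$$

*This holds even if the target is fixed to be $b=\mathbf 1$.*

For the next two statements, let $0<\varepsilon\le1/10$ and

$$N=\frac1{3000}\min\Big\{\sqrt m,\ (m/\varepsilon)^{1/3}\Big\}.$$

**Theorem 5.5 (Linear separability).** *Let $1\le T\le N$ and $T<d<m-T$. For every deterministic $T$-query algorithm there are indistinguishable $d$-dimensional subspaces $V_+$ and $V_-$ such that $\operatorname{mar}(V_+)\ge\varepsilon$, while $V_-$ contains no nonzero vector with nonnegative entries.*

**Corollary 5.6.** *Let $N+1<d<m-N-1$. A deterministic algorithm needs more than $(N-1)/2$ queries for each of the following tasks:*

- *(a) finding a separator, given the promise $\operatorname{mar}(V)\ge\varepsilon$;*
- *(b) $(1+\varepsilon)$-approximate $\ell_\infty$ regression;*
- *(c) $(1+\varepsilon)$-approximate $\ell_1$ regression.*

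**Remarks.** Take $d=\lfloor m/2\rfloor$. For constant $\alpha$, Theorem 5.4 gives $T=\Omega(m^{\theta/(1+\theta)})$, where

$$\frac{\theta}{1+\theta}=\frac{|p-2|}{2p+|p-2|}.$$

This is the exponent attained by Adil et al. (2019). For $p\in\{1,\infty\}$ the exponent is $1/3$. The method of Ene and Vladu (2019) uses $O(m^{1/3}\varepsilon^{-2/3}\log(1/\varepsilon)+\varepsilon^{-2}\log m)$ solves, so it is optimal up to a constant for every fixed $\varepsilon$.

For inverse-polynomial $\varepsilon\le m^{-1/2}$, Corollary 5.6 matches the $O(\sqrt m\log(m/\varepsilon))$ solves of path following up to the logarithm. We claim tightness only at these two ends of the range of $\varepsilon$.

Part (a) also applies to Newton's method and Fisher scoring for the logistic loss, with any deterministic rule for step sizes, momentum and reweighting. On some data set with margin at least $m^{-1/2}$, such a method needs $\Omega(\sqrt m)$ iterations to classify all examples correctly.

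## 6. Further Discussion: The Scope of the Oracle Model

**Access to the Design Matrix.** Implementations work with coefficient vectors in $\mathbb R^d$ as well as with fitted values. This gives them no advantage, as Appendix E shows.

**Proposition 6.1.** *Theorems 5.3–5.5 remain true for deterministic algorithms that make at most $T/2$ calls to the maps*

$$z\mapsto Az,\qquad c\mapsto A^\top c,\qquad (W,z)\mapsto(A^\top WA)^{-1}z,$$

*where forming an output $\hat x=A\hat z$ counts as a call. The hard matrices can be taken to have orthonormal columns.*

**Matrix Norms.** Embed $V$ in the diagonal $m\times m$ matrices. The Schatten $p$-norm then becomes the $\ell_p$ norm, and every strictly convex quadratic on matrices restricts to a strictly convex quadratic on the diagonal. Hence Theorem 5.4 also holds for Schatten-$p$ regression over subspaces of $m\times m$ matrices. In particular, constant-factor spectral-norm and nuclear-norm regression need $\Omega(m^{1/3})$ solves, whether the weights are one-sided, Kronecker-factored or arbitrary.

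**Randomization.** We prove no lower bound for randomized algorithms, and the proof uses determinism in an essential way. Theorem 5.5 allows $d=T+1$, so a deterministic method needs at least $d$ solves when $m\ge(3000d)^2$ and $\varepsilon=m^{-1/2}$. It follows that no deterministic method in this model matches the $\widetilde O(\sqrt d)$ solves of Lee and Sidford (2014). By Theorem 5.4, none matches the $\widetilde O(d^{1/3})$ solves of Jambulapati et al. (2022) for $\ell_\infty$ regression either. We do not know whether randomization helps when $d$ is proportional to $m$.

Our bounds also do not constrain algorithms that read the entries of $A$, such as combinatorial flow algorithms.

## 7. Conclusions

The exponents $1/3$, $|p-2|/(2p+|p-2|)$ and $1/2$ are optimal for deterministic methods that access the data through weighted least squares. All three come from one trade-off between the mass and the width of the spikes added to two witnesses. Any improvement on general data must use randomization or a different form of access to the design matrix.

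## Appendix A. Preliminary Lemmas on Projections and Duality

**Lemma A.1.** *For every subspace $V$ and every query $(W,c)$,*

$$\mathcal O_{V^\perp}(W,c)=c-W^{-1}\mathcal O_V(W^{-1},Wc).$$

*If $\mathbf 1\notin V$ and $z=\mathbf 1-\mathcal O_V(W,\mathbf 1)$, then*

$$\mathcal O_{V+\operatorname{span}(\mathbf 1)}(W,c)=\mathcal O_V(W,c)+\frac{z^\top Wc}{z^\top Wz}\,z .$$

*Proof.* Let $x=\mathcal O_V(W^{-1},Wc)$ and $y=c-W^{-1}x$. By (2), $y\in V^\perp$. Also $W(c-y)=x\in V$, so $y=\mathcal O_{V^\perp}(W,c)$.

For the second identity, the nonzero vector $z$ spans the complement of $V$ in $V+\operatorname{span}(\mathbf 1)$ that is orthogonal in the inner product defined by $W$. The projection onto the sum is therefore the sum of the two projections. ∎

**Lemma A.2 (Standard norm duality).** *If $1/p+1/q=1$ and $V\ne\mathbb R^m$, then*

$$\mathrm{OPT}_p(V,b)=\max_{y\in V^\perp,\ y\neq0}\frac{\langle y,b\rangle}{\|y\|_q}.$$

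## Appendix B. Proofs of the Lemmas in Section 4

### Proof of Lemma 4.1

Let $\widehat V=X+\operatorname{span}(\hat u)$. We claim that $\widehat V$ is orthogonal to $Y$, to $v$ and to $Dw$. For $X$ this holds by hypothesis. For $\hat u$ we check the three cases.

- Both $u$ and $D^{-1}w$ are orthogonal to $Y$, so $\hat u\perp Y$.
- By (4), $\langle\hat u,v\rangle=\langle u,v\rangle-\langle w,Du\rangle\langle w,D^{-1}v\rangle=0$.
- Since $\|w\|=1$, we have $\langle\hat u,Dw\rangle=\langle Du,w\rangle-\langle w,Du\rangle=0$.

By (2), $x\in\widehat V$ and $y\in\widehat V^\perp$. Hence $X+\operatorname{span}(x)\subseteq\widehat V$ and $Y+\operatorname{span}(y)\subseteq\widehat V^\perp$, and $v\perp x$.

Finally,

$$\langle y,D^{-1}w\rangle=\langle Dc,w\rangle-\langle x,Dw\rangle=0 .$$

Since $y\perp\hat u$, and $u$ is a linear combination of $\hat u$ and $D^{-1}w$, we get $u\perp y$. ∎

### Proof of Lemma 4.2

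Let $f_1,\dots,f_m\in\mathbb R^s$ be the rows of a matrix whose columns span $F$. Fix $\mu>0$. For $\lambda\in(0,1]^{L_0}$, define

$$G=\mu I+\sum_{j\in L_0}\lambda_jf_jf_j^\top,\qquad \Psi(\lambda)=\log\det G-\tau\sum_{j\in L_0}\log\lambda_j .$$

Since $\log\det G\ge s\log\mu$, the function $\Psi$ tends to infinity as any $\lambda_j$ tends to $0$. It therefore has a minimizer, which we fix.

Put $\sigma_j=\lambda_jf_j^\top G^{-1}f_j$, so that $\lambda_j\,\partial\Psi/\partial\lambda_j=\sigma_j-\tau$. First-order optimality gives $\sigma_j\le\tau$, with equality whenever $\lambda_j<1$. Also

$$\sum_{j\in L_0}\sigma_j=\operatorname{tr}\big(G^{-1}(G-\mu I)\big)\le s .$$

Thus the set $L_1=\{i\in L_0:\lambda_i=1\}$ omits at most $s/\tau$ elements of $L_0$.

For $i\in L_1$, set $h_i(j)=\lambda_jf_j^\top G^{-1}f_i$ for $j\in L_0$, and $h_i(j)=0$ otherwise. These vectors are the images of the $f_i$ under one linear map, so their span has dimension at most $s$. By Cauchy–Schwarz and $\lambda_j\le1$,

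$$|h_i(j)|\le\sqrt{\lambda_j\sigma_j\sigma_i}\le\tau,\qquad \|h_i\|^2\le f_i^\top G^{-1}(G-\mu I)G^{-1}f_i\le\sigma_i\le\tau .$$

Moreover,

$$f_i-\sum_jh_i(j)f_j=\mu G^{-1}f_i,\qquad \|\mu G^{-1}f_i\|^2\le\mu\,f_i^\top G^{-1}f_i\le\mu\tau .$$

Now let $\mu\to0$ along a sequence on which $L_1$ is constant and all the $h_i$ converge. Such a sequence exists because there are finitely many possible sets and the vectors are bounded. The norm bounds and the rank bound pass to the limit. In the limit $f_i=\sum_jh_i(j)f_j$, which says that $e_i-h_i\perp F$. ∎

### Proof of Lemma 4.3

Put $n=|L|$ and $r=\dim E+1$. Let $\Pi$ be the orthogonal projection onto

$$H=\big(E+\operatorname{span}(D^{-1}\mathbf 1_L)\big)^\perp .$$

Then $I-\Pi$ has rank at most $r$, and $\dim H\ge n-r\ge2$. For $i\in L$, define

$$a_i=\Pi De_i,\qquad a_i'=\Pi D^{-1}e_i .$$

By the choice of $H$, we have $\sum_{i\in L}a_i'=0$.

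**Few coordinates are short on both sides.** Let $B=\{i\in L:\|a_i\|\,\|a_i'\|<1/2\}$. We claim that $|B|\le2r$.

Let $R$ and $R'$ be the matrices with columns $a_i$ and $a_i'$ for $i\in B$. The matrix $R^\top R'$ is a principal submatrix of

$$D\Pi D^{-1}=I-D(I-\Pi)D^{-1}.$$

It therefore fixes pointwise a subspace $Z$ of dimension at least $|B|-r$. The map $R'$ is injective on $Z$, and $R'R^\top$ fixes $R'Z$ pointwise. With $Q$ the orthogonal projection onto $R'Z$, we get

$$|B|-r\le\operatorname{tr}Q=\operatorname{tr}(R'R^\top Q)=\sum_{i\in B}\langle a_i,Qa_i'\rangle\le\frac{|B|}2 .$$

This proves the claim.

**Choice of $K$.** Let $\nu=\frac1n\sum_{i\in L}\|a_i'\|$, which is positive because $B\ne L$. At least $n/2$ indices have $\|a_i'\|\le2\nu$. At least $n/2-2r\ge2k$ of these lie outside $B$. Fix a set $C$ of $2k$ such indices. Each $i\in C$ has $\|a_i\|\ge1/(4\nu)$.

Let $K$ be a uniformly random $k$-subset of $C$. Two given distinct indices both lie in $K$ with probability $\pi=\frac{k-1}{2(2k-1)}\le\frac14$. Hence

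$$\mathbb E\Big\|\sum_{i\in K}a_i\Big\|^2=\Big(\frac12-\pi\Big)\sum_{i\in C}\|a_i\|^2+\pi\Big\|\sum_{i\in C}a_i\Big\|^2\ge\frac{k}{32\nu^2}.$$

Fix a set $K$ that attains at least this value. Then $a=\Pi D\bar e_K$ satisfies $\|a\|\,\nu\ge1/\sqrt{32k}$.

**Choice of $j$.** For $i\in L$, put $\phi_i=\|a\|\,\|a_i'\|+\langle a,a_i'\rangle$. Since the $a_i'$ sum to zero, $\sum_{i\in L}\phi_i=n\|a\|\nu$. The indices in $K$ contribute at most $4k\|a\|\nu\le n\|a\|\nu/2$ to this sum. So some $j\in L\setminus K$ has

$$\phi_j\ge\frac{\|a\|\nu}2\ge\frac1{2\sqrt{32k}}\ge\frac1{12\sqrt k}.$$

**Choice of $w$.** For $w\in H$,

$$\langle w,D\bar e_K\rangle\langle w,D^{-1}e_j\rangle=\langle w,a\rangle\langle w,a_j'\rangle .$$

Because $\phi_j>0$, the vector $a/\|a\|+a_j'/\|a_j'\|$ is defined and nonzero. At its normalization, the product above equals $\phi_j/2\ge1/(24\sqrt k)$. At a unit vector of $H$ orthogonal to $a$, the product is $0$. The unit sphere of $H$ is connected, so every intermediate value is attained. ∎

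## Appendix C. Analysis of the Resisting Oracle

### Proof of Lemma 5.2

The invariants hold for $t=0$. Assume that they hold after round $t-1$, where $t\le T$. Assumption 5.1 gives $\rho^2\ge48m$, so $\rho\ge6$.

**Steps 2–4 are well defined.** We have $|\mathcal K\cup\mathcal J|\le(k+1)T\le2T\rho$. By invariant 3, each of $\xi$ and $\eta$ exceeds $1/4$ in absolute value on at most $16T\rho$ coordinates.

Both subspaces $F$ in Step 3 have dimension at most $T+1$. Each use of Lemma 4.2 discards at most $4\rho(T+1)\le8T\rho$ indices. Therefore

$$|L|\ge m-50T\rho\ge50T\rho .$$

Counting generators gives $\dim E\le(2T+2)+(2T+1)$, so $\dim E+1\le8T$. Since $50T\rho\ge64T$ and $50T\rho\ge8k$, Lemma 4.3 applies.

**Invariant 2.** This follows from Step 5, because $K$ and $j$ avoid the previous sets $\mathcal K$ and $\mathcal J$.

**Invariant 3.** By convexity, $\|\bar h\|_\infty\le\tau$ and $\|\bar h\|^2\le\tau$. The vector $\rho\bar h$ thus has entries of size at most $1/4$. It is supported on $L_0$, where $|\xi(i)|\le1/4$. Hence $\|\xi+\rho\bar h\|_\infty\le1/2$.

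By Step 3, $\bar e_K-\bar h\perp\xi$. So $\langle\xi,\bar h\rangle=\langle\xi,\bar e_K\rangle\le1/4$, and

$$\|\xi+\rho\bar h\|^2\le\|\xi\|^2+\frac\rho2+\rho^2\tau\le\|\xi\|^2+\rho .$$

The same argument applies to $\eta$, with $e_j$ and $h_j'$ in place of $\bar e_K$ and $\bar h$.

**Invariant 4.** By Step 3, the increment of $u$ is orthogonal to the old $v$, and the increment of $v$ is orthogonal to the old $u$. Since $j\notin K$, the change in $\langle u,v\rangle$ is

$$\rho^2\langle\bar e_K-\bar h,\ e_j-h_j'\rangle=\rho^2\big(-\langle\bar e_K,h_j'\rangle-\bar h(j)+\langle\bar h,h_j'\rangle\big).$$

Each of the three terms has absolute value at most $\tau$. The change is therefore at most $3\rho^2\tau\le\rho$ in absolute value.

**Step 6 is well defined.** We have $t\rho\le m/100\le\langle u_0,v_0\rangle$. By invariant 4, the updated witnesses satisfy

$$0\le\langle u,v\rangle\le2\langle u_0,v_0\rangle\le\frac{\rho^2}{24\sqrt k}.$$

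So $\zeta$ lies in the range allowed by Lemma 4.3.

**Invariant 1.** By Step 3, the updated witnesses still satisfy $u\perp Y$ and $v\perp X$. The space $E$ contains $D\bar h$ and $D^{-1}h_j'$, as well as $Du$ and $D^{-1}v$ for the old witnesses. Since $w\perp E$, the updated witnesses satisfy

$$\langle w,Du\rangle\langle w,D^{-1}v\rangle=\rho^2\langle w,D\bar e_K\rangle\langle w,D^{-1}e_j\rangle=\rho^2\zeta=\langle u,v\rangle .$$

The space $E$ also contains $DX$, $D^{-1}Y$ and $Dc$. Lemma 4.1 now gives the required orthogonality relations after Step 7. Each of $X$ and $Y$ gains at most one dimension. ∎

### Proof of Theorem 5.3

Run the given algorithm against Algorithm 1, and consider the final state. By invariant 1 and $T+1\le d\le m-T-1$, there are $d$-dimensional subspaces with

$$X+\operatorname{span}(u)\subseteq V_+\subseteq Y^\perp,\qquad X\subseteq V_-\subseteq\big(Y+\operatorname{span}(v)\big)^\perp .$$

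Both satisfy (3), so every answer given is the true answer for both. The algorithm is deterministic. By induction on the rounds, it therefore makes the same queries on $V_+$ and on $V_-$ as it made against Algorithm 1. The bounds on $u$ and $v$ follow from invariants 2 and 3. ∎

## Appendix D. Proofs of the Lower Bounds

### Proof of Theorem 5.4

Since $\alpha\ge1$, we may assume $(m/T)^\theta>10^6\,T$. As $m>T$ and $\theta\le1/2$, this implies $(m/T)^{1/2}>10^6\,T$. Set

$$\rho=k=\Big\lfloor\frac m{100T}\Big\rfloor\ge\frac m{200T},\qquad M=\frac{\rho^{3/2}}{48m}\ge\frac{(m/T)^{1/2}}{1.4\cdot10^5\,T}\ge1 .$$

Assumption 5.1 then holds whenever $\langle u_0,v_0\rangle=Mm$.

Let $q$ be the conjugate exponent of $p$, and put $r=\min\{p,q\}$ and $s=\max\{p,q\}$. Then $1/s=1/2-\theta$ and $1/r=1-1/s$. Since $T\le m$,

$$m^{1/r}\le mT^{-1/s},\qquad \rho T^{1/r}\le\tfrac1{100}\,mT^{-1/s}. \tag{6}$$

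Suppose $U_+$ and $U_-$ are indistinguishable $d$-dimensional subspaces for the algorithm with target $\mathbf 1$. Its common output $\hat x$ lies in $U_-$, so

$$\mathrm{OPT}_p(U_-,\mathbf 1)\le\|\mathbf 1-\hat x\|_p\le\alpha\,\mathrm{OPT}_p(U_+,\mathbf 1). \tag{7}$$

**Case $p\ge2$.** Here $p=s$ and $q=r$. Apply Theorem 5.3 with $u_0=M\mathbf 1$ and $v_0=\mathbf 1$, and take $U_\pm=V_\pm$. Since $\|u-M\mathbf 1\|_\infty\le3/2$,

$$\mathrm{OPT}_p(U_+,\mathbf 1)\le\|\mathbf 1-u/M\|_s\le\frac{3m^{1/s}}{2M}.$$

All entries of $v$ are at least $1/2$. By (6), $\|v\|_r\le\frac32m^{1/r}+\rho T^{1/r}\le2mT^{-1/s}$. Lemma A.2 then gives $\mathrm{OPT}_p(U_-,\mathbf 1)\ge T^{1/s}/4$. By (7),

$$\alpha\ge\frac M6\,(T/m)^{1/s}.$$

**Case $p<2$.** Here $p=r$ and $q=s$. By Lemma A.1, running the given algorithm on $V^\perp$ is a $T$-query algorithm for $V$. Apply Theorem 5.3 to it in dimension $m-d$, with $u_0=\mathbf 1$ and $v_0=M\mathbf 1$.

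Take $U_+=V_-^\perp$ and $U_-=V_+^\perp$. These are indistinguishable for the given algorithm, with $v\in U_+$ and $u\perp U_-$. By (6),

$$\mathrm{OPT}_p(U_+,\mathbf 1)\le\|\mathbf 1-v/M\|_r\le\frac{\frac12m^{1/r}+\rho T^{1/r}}M\le\frac{mT^{-1/s}}M .$$

The entries of $u$ lie in $[1/2,5/2]$, so Lemma A.2 gives $\mathrm{OPT}_p(U_-,\mathbf 1)\ge m^{1-1/s}/5$. By (7),

$$\alpha\ge\frac M5\,(T/m)^{1/s}.$$

In both cases,

$$\alpha\ge\frac{(m/T)^{1/2-1/s}}{8.4\cdot10^5\,T}\ge10^{-6}\,\frac{m^\theta}{T^{1+\theta}} .$$

∎

### Proof of Theorem 5.5

Take $u_0=v_0=\mathbf 1$, $\rho=m/(100T)$ and $k=\lceil5\varepsilon\rho\rceil$. The condition $T\le N$ gives

$$\rho\ge30\sqrt m,\qquad \rho^3\ge27000\,\varepsilon m^2 .$$

We check Assumption 5.1. First, $k\le\rho/2+1\le\rho$. If $k=1$, then $\rho^2/\sqrt k\ge900m$. If $k>1$, then $k\le10\varepsilon\rho$, and so

$$\frac{\rho^2}{\sqrt k}\ge\sqrt{\frac{\rho^3}{10\varepsilon}}\ge\sqrt{2700}\,m\ge48m .$$

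Thus Theorem 5.3 applies. The entries of $u\in V_+$ lie in $[\frac12,\frac32+\frac\rho k]$. Since $\rho/k\ge1$,

$$\operatorname{mar}(V_+)\ge\frac{1}{3+2\rho/k}\ge\frac k{5\rho}\ge\varepsilon .$$

The entries of $v\in V_-^\perp$ are at least $1/2$. No nonzero nonnegative vector is orthogonal to $v$, so none lies in $V_-$. ∎

### Proof of Corollary 5.6

Suppose an algorithm solves one of the tasks with $T_0\le(N-1)/2$ queries. Set $T=2T_0+1\le N$. We apply Theorem 5.5 with this $T$, padding with arbitrary queries where needed.

Every vector of $V_-$ has a nonpositive entry, and $V_+$ contains a vector with entries in $[\varepsilon,1]$. Hence

$$\mathrm{OPT}_\infty(V_-,\mathbf 1)=1,\qquad \mathrm{OPT}_\infty(V_+,\mathbf 1)\le1-\varepsilon . \tag{8}$$

**(a)** Extend the algorithm by the query $(I,\hat x)$, where $\hat x$ is its output. On $V_+$ the output is a separator, so this query is answered by $\hat x$. The same answer is given on $V_-$. Thus $\hat x\in V_-$, which is impossible.

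**(b)** Use the target $b=\mathbf 1$. Then (7) and (8) give $1\le(1+\varepsilon)(1-\varepsilon)$, which is false.

**(c)** We build a $T$-query algorithm for subspaces $V$ of dimension $m-d-1$. This dimension lies strictly between $T$ and $m-T$, as Theorem 5.5 requires.

First query $x_0=\mathcal O_V(I,\mathbf 1)$, and stop if $x_0=\mathbf 1$. Otherwise set

$$b=\frac{\mathbf 1-x_0}{\|\mathbf 1-x_0\|^2},\qquad U=\big(V+\operatorname{span}(\mathbf 1)\big)^\perp .$$

Then $\dim U=d$ and $b+U=\{y\in V^\perp:\langle y,\mathbf 1\rangle=1\}$. By Lemma A.2,

$$\mathrm{OPT}_1(U,b)=\frac1{\mathrm{OPT}_\infty(V,\mathbf 1)} .$$

Now run the $\ell_1$ algorithm on $(U,b)$. By Lemma A.1, each of its queries costs two queries to $\mathcal O_V$.

Let $V_\pm$ be the indistinguishable subspaces for this algorithm. It does not stop early on $V_-$, because $\mathbf 1\notin V_-$. So it does not stop early on $V_+$ either, and the two runs have the same $b$ and the same output $\hat x$. By (8), the run on $V_-$ gives $\|b-\hat x\|_1\le1+\varepsilon$. The run on $V_+$ gives $\|b-\hat x\|_1\ge1/(1-\varepsilon)>1+\varepsilon$. This is a contradiction. ∎

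## Appendix E. Proof of Proposition 6.1

We allow Algorithm 1 a second kind of round, called a *free round*. In it, the oracle adds to $X$ a unit vector orthogonal to $X+Y+\operatorname{span}(v)$ and changes nothing else. Such a vector exists because $2T+1<m$. A free round preserves all invariants of Lemma 5.2.

The oracle also maintains a subspace $Z\subseteq\mathbb R^d$ and a linear isometry $\iota$ from $Z$ onto $X$. When an ordinary round enlarges $X$, it extends $\iota$ using any unit vector orthogonal to $Z$. This is possible because $T<d$. The three kinds of call are answered as follows.

- **The product $Az$.** If $z\notin Z$, play a free round and extend $\iota$ isometrically to $Z+\operatorname{span}(z)$. Return $\iota z$.
- **The product $A^\top c$.** Play an ordinary round on $(I,c)$, obtain $x$, and return $\iota^{-1}x$.
- **The solve $(A^\top WA)^{-1}z$.** Obtain $\iota z$ as in the first case. Play an ordinary round on $(W,W^{-1}\iota z)$, obtain $x$, and return $\iota^{-1}x$.

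This uses at most $T$ rounds. At the end, choose $V_\pm$ as in the proof of Theorem 5.3, and extend $\iota$ to isometries $A_\pm$ from $\mathbb R^d$ onto $V_\pm$. If $A$ has orthonormal columns and range $V$, then

$$\mathcal O_V(I,c)=AA^\top c,\qquad \mathcal O_V(W,W^{-1}Az)=A(A^\top WA)^{-1}z .$$

Hence all answers are correct for both $A_+$ and $A_-$. This proves Theorem 5.3 in the new model. Theorem 5.5 and the case $p\ge2$ of Theorem 5.4 follow as before.

For $p<2$, the design matrix has range $V^\perp$. By Lemma A.1, the answers to queries on $V^\perp$ are exactly the vectors $y$ that Algorithm 1 adds to $Y$. We therefore let $\iota$ map onto $Y$, and let a free round add to $Y$ a unit vector orthogonal to $X+Y+\operatorname{span}(u)$. The rest of the argument is unchanged. ∎
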